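\documentclass[11pt,leqno]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bphi}{\overline{\varphi}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}
\small

\title{\bf Threshold for the measure of the largest convex set that avoids a random sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
Let $\mu$ be a log-concave probability measure on $\R^n$ and let $\omega_N$ be the largest measure of a convex set that contains none of $N$ independent random points with distribution $\mu$. We prove that $\omega_N$ has a sharp threshold when $\mu$ is the uniform measure on an arbitrary convex body: $\E(\omega_N)$ drops from $1-o(1)$ to $o(1)$ at $\ln N=\tau(\mu)+O(n^{4/5}\ln^Cn)$. Here $\tau(\mu)$ is the least relative entropy, with respect to $\mu\otimes\mu$, of a pair $(X,Y)$ with $X\sim\mu$ and $\E(X\mid Y)=Y$, and $cn\ls\tau(\mu)\ls n\ln 2$ for large $n$. The same formula gives a sharp threshold for the powers of any log-concave measure on the line; in the Gaussian case $\tau=0.4128\ldots n$. For general log-concave measures the threshold need not be sharp, but $\omega_N\ls Cn^72^n\ln N/N$ with high probability. The factor $2^n$ is unavoidable for every set of $N\gr(2n^2)^n$ points in every convex body.
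\end{abstract}

\section{Introduction}

Let $\mu$ be a log-concave probability measure on $\R^n$ and let $\vec X_1,\ldots,\vec X_N$ be independent random vectors with distribution $\mu$. The threshold problem for random polytopes concerns the smallest convex set that contains the sample, $K_N=\operatorname{conv}\{\vec X_1,\ldots,\vec X_N\}$, and asks for which $N$ its measure becomes large. We study the dual problem, which concerns the largest convex set that avoids the sample. For a finite set $S\subset\R^n$ define
$$\omega_\mu(S)=\sup\{\mu(A):A\text{ convex},\ A\cap S=\emptyset\},\qquad\text{and set}\qquad \omega_N=\omega_\mu(\{\vec X_1,\ldots,\vec X_N\}).$$
Thus $\omega_N\ls\epsilon$ says that the sample meets every convex set of measure greater than $\epsilon$. For $\delta\in(0,\frac12)$ let
\begin{align*}
\varrho_1(\mu,\delta)&=\sup\{\varrho:\E(\omega_N)\gr1-\delta\text{ for all }N\ls e^{\varrho n}\},\\
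\varrho_2(\mu,\delta)&=\inf\{\varrho:\E(\omega_N)\ls\delta\text{ for all }N\gr e^{\varrho n}\}.
\end{align*}
A sequence of measures, one in each dimension, has a \emph{sharp threshold} if $\varrho_2-\varrho_1\to0$ as $n\to\infty$ for every fixed $\delta$.

The location of the threshold is given by an entropy minimization problem. Call $(X,Y)$ a \emph{martingale pair} if $X,Y$ are integrable random vectors in $\R^n$ with $\E(X\mid Y)=Y$, and write $D_\mu(X,Y)$ for the relative entropy of the law of $(X,Y)$ with respect to $\mu\otimes\mu$. The sharp threshold for $\E[\mu(K_N)]$ obtained by Pafis \cite{Pafis} for product measures occurs at $\ln N\sim\E_\mu(\Lambda_\mu^*)$, where $\Lambda_\mu^*$ is the Cram\'er transform of $\mu$. This quantity can be written (Lemma~\ref{lem:pairs}) as
\begin{equation}\label{eq:hull-constant}
\E_\mu(\Lambda_\mu^*)=\inf\{D_\mu(X,Y):(X,Y)\text{ a martingale pair},\ Y\sim\mu\}.
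\end{equation}
Our constant is obtained by prescribing the other marginal:
\begin{equation}\label{eq:tau}
\tau(\mu):=\inf\{D_\mu(X,Y):(X,Y)\text{ a martingale pair},\ X\sim\mu\}.
\end{equation}
Our main result needs no assumption of independence, symmetry or smoothness.

\begin{theorem}\label{th:main}
There are absolute constants $c,C,n_0>0$ with the following property. Let $n\gr n_0$, let $\mu$ be the uniform probability measure on a convex body in $\R^n$, and set $w_n=n^{4/5}(\ln n)^C$. Then $cn\ls\tau(\mu)\ls n\ln2$, and
$$\E(\omega_N)\gr1-\frac1n\quad\text{if }\ \ln N\ls\tau(\mu)-w_n,\qquad\quad \E(\omega_N)\ls\frac1n\quad\text{if }\ \ln N\gr\tau(\mu)+w_n.$$
In particular, every sequence of convex bodies has a sharp threshold.
\end{theorem}

For the Euclidean ball $\tau=n\ln2-O(\ln n)$, so the ball has asymptotically the largest threshold. The functional $\tau$ is additive on products, so for the cube the threshold is $n$ times a one-dimensional constant. In Section~\ref{section:product} we extend this to independent coordinates with any log-concave distribution. This includes the measures $\nu_p$, $p\gr1$, with density proportional to $\exp(-|x|^p)$, which were treated in \cite{Pafis}.

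\begin{theorem}\label{th:product}
Let $\mu$ be a log-concave probability measure on $\R$ and $\mu_n=\mu^{\otimes n}$. Then, for every $\delta\in(0,\frac12)$,
$$\lim_{n\to\infty}\varrho_1(\mu_n,\delta)=\lim_{n\to\infty}\varrho_2(\mu_n,\delta)=\tau(\mu).$$
If $\mu$ is Gaussian, then $\tau(\mu)=\frac32\ln\phi-\frac1{2\phi}=0.4128\ldots$, where $\phi=\frac{1+\sqrt5}2$.
\end{theorem}

For comparison, the convex hull of Gaussian points captures the measure at $\ln N\sim n/2$. The obvious way to build an empty convex set is to cut off each sample point by a half-space of least measure. For Gaussian points the resulting first moment bound works only up to $\ln N\sim\frac n2\ln2=0.3465\ldots n$, so it does not give the threshold.

The next result covers all log-concave measures and all sample sizes.

\begin{theorem}\label{th:general}
Let $n\gr2$.
\begin{enumerate}
\item[{\rm (i)}] For every log-concave probability measure $\mu$ on $\R^n$ and every $N\gr2$, with probability at least $1-1/N$ we have $\omega_N\ls Cn^72^n\ln N/N$, where $C$ is an absolute constant.
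\item[{\rm (ii)}] If $\mu$ is the uniform measure on a convex body in $\R^n$ and $N\gr(2n^2)^n$, then every set $S$ of $N$ points satisfies $\omega_\mu(S)\gr2^{n-3}/N$.
\end{enumerate}
\end{theorem}

Hence, for $\epsilon<n^{-2n}/8$, the least number of points that pierce all convex subsets of relative volume at least $\epsilon$ of a given convex body lies between $2^{n-3}/\epsilon$ and $Cn^72^n\epsilon^{-1}\ln(1/\epsilon)$. Finally, Theorem~\ref{th:main} does not extend to all log-concave measures.

\begin{theorem}\label{th:example}
For every sufficiently large $n$ there is an even log-concave probability measure on $\R^n$ such that $\frac1{50}\ls\E(\omega_N)\ls\frac23$ whenever $0.41n\ls\ln N\ls0.57n$.
\end{theorem}

The proof of Theorem~\ref{th:main} has three steps. First, we show that up to polynomial factors a convex set $A$ can be turned into an empty one exactly when $N\ls e^{J(A)}$, where $J(A)$ is the least value of $D_\mu$ over martingale pairs that lie in $A$. Second, a minimax argument gives a convex set of measure at least $1/3$ with $J(A)\gr\tau(\mu)-1$. Third, a martingale pair that lies close to $A$ can be moved into $A$ at an entropy cost of $o(n)$. By concentration of measure, this shows that the largest value of $J$ on convex sets of given measure hardly depends on that measure.

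We end the introduction with some earlier work. Thresholds for random polytopes go back to Dyer, F\"uredi and McDiarmid \cite{DFM}, who treated the cube, and to Gatzouras and Giannopoulos \cite{GG}. Brazitikos, Giannopoulos and Pafis \cite{BGP-threshold} raised the question of a sharp threshold for $\E[\mu(K_N)]$ for general log-concave measures. Such thresholds have been proved for product measures \cite{Pafis,BC,BP} and for $\ell_p$-balls \cite{Pafis-bodies}, among other families. We do not address that question here; Theorem~\ref{th:main} answers its dual for all convex bodies. The quantity $\omega_N$ has been studied in fixed dimension by Arizmendi and Salazar \cite{AS} (in the plane) and by Peres and Yang \cite{PY}. Its deterministic version is the Danzer--Rogers problem; see \cite{SW}. Replacing a convex subset of a convex body by its John ellipsoid and applying the $\epsilon$-net theorem gives $\omega_N\ls n^{O(n)}\ln N/N$. One can also bound $\omega_N$ by the discrepancy of the sample over convex sets, which was estimated by Kur, Dagan and Rakhlin \cite{KDR}, but for the ball that discrepancy is not small until $N$ is of order $n^{n/2}$, up to exponential factors. We are not aware of an earlier threshold theorem for $\omega_N$, even for the cube or the Gaussian measure. Relative entropy minimization over martingale couplings is known as the martingale Schr\"odinger problem; see \cite{NW}.

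\section{Background and auxiliary results}\label{section:background}

We write $|\cdot|$ for both the Euclidean norm and volume, $B_2^n$ for the Euclidean unit ball, and $c,C,C_1,\ldots$ for positive absolute constants. Log-concave measures are always full-dimensional. Such a measure $\mu$ has a density $e^{-V}$, where $V:\R^n\to(-\infty,\infty]$ is convex, lower semicontinuous and grows at least linearly. If $A$ is convex and $\mu(A)>0$, the conditional measure $\mu_A=\mu(\cdot\cap A)/\mu(A)$ is log-concave. The supremum defining $\omega_\mu(S)$ may be restricted to compact convex sets, or to polytopes with rational vertices, so $\omega_N$ is measurable. The distribution of $\omega_N$ and the constant $\tau(\mu)$ are invariant under invertible affine maps.

We denote differential entropy by $h$, mutual information by $I$, and the relative entropy of the law of $Z$ with respect to $\mu$ by $D(Z\|\mu)$. We use the Gibbs inequality
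\begin{equation}\label{eq:gibbs}
\E F(Z)\ls D(Z\|\mu)+\ln\int e^F\,d\mu .
\end{equation}
If $x_0$ minimizes $V$, then integrating $e^{-V((x+x_0)/2)}\gr e^{-V(x)/2-V(x_0)/2}$ gives $\int e^{-V/2}\ls2^ne^{\min V/2}$. So \eqref{eq:gibbs} with $F=V/2$ yields
\begin{equation}\label{eq:potential}
\E V(Z)\ls\min V+2n+2D(Z\|\mu).
\end{equation}
In particular, if $D_\mu(X,Y)<\infty$, then $X$, $Y$, $V(X)$ and $V(Y)$ are integrable, and
\begin{equation}\label{eq:D}
D_\mu(X,Y)=\E V(X)+\E V(Y)-h(X,Y),\qquad h(X,Y)=h(X-Y,Y).
\end{equation}
If $X,X'$ are independent with distribution $\mu$ and $Y=(X+X')/2$, then $(X,Y)$ is a martingale pair by symmetry, and $h(X,Y)=2\E V(X)-n\ln2$. For this \emph{midpoint pair}, convexity of $V$ gives
\begin{equation}\label{eq:midpoint}
D_\mu(X,Y)=n\ln2+\E V(Y)-\E V(X)\ls n\ln2 .
\end{equation}

The Cram\'er transform and Tukey's half-space depth of $\mu$ are
$$\Lambda_\mu^*(y)=\sup_{\xi\in\R^n}\Big\{\langle\xi,y\rangle-\ln\int e^{\langle\xi,x\rangle}d\mu(x)\Big\},\qquad\varphi_\mu(y)=\inf\{\mu(H):H\ni y\text{ a closed half-space}\}.$$
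We set
$$j(\mu)=-\ln\int e^{-\Lambda_\mu^*}\,d\mu,\qquad\bphi(\mu)=\int\varphi_\mu\,d\mu .$$

\begin{lemma}\label{lem:pairs}
Let $\mu$ be log-concave. Then $j(\mu)$ is the minimum of $D_\mu(X,Y)$ over all martingale pairs, and \eqref{eq:hull-constant} holds. In particular, $j(\mu)\ls\tau(\mu)\ls n\ln2$.
\end{lemma}

\begin{proof}
By \eqref{eq:gibbs} with linear $F$, a probability measure with barycenter $y$ has relative entropy at least $\Lambda_\mu^*(y)$ with respect to $\mu$. By the chain rule and one more application of \eqref{eq:gibbs}, every martingale pair satisfies
$$D_\mu(X,Y)\gr D(Y\|\mu)+\E\Lambda_\mu^*(Y)\gr j(\mu).$$
The Laplace transform of a log-concave measure is finite on an open set, since an integrable log-concave function decays exponentially. By the standard theory of exponential families, every interior point $y$ of the support is then the barycenter of a unique exponential tilt of $\mu$, and this tilt has relative entropy $\Lambda_\mu^*(y)$. Taking it as the conditional law of $X$ given $Y=y$ makes the first inequality an equality, which proves \eqref{eq:hull-constant}. The second is an equality when $Y$ has density proportional to $e^{-\Lambda_\mu^*}$ with respect to $\mu$. The bound on $\tau(\mu)$ is \eqref{eq:midpoint}.
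\end{proof}

The next lemma rests on a quantitative form of the $\Lambda^*$-condition of \cite{Pafis}, due to Brazitikos and Chasapis \cite{BC}. We include the short proof.

\begin{lemma}\label{lem:depth}
For every log-concave probability measure $\mu$ on $\R^n$,
\begin{equation}\label{eq:depth}
\bphi(\mu)\ls e^{-j(\mu)}\ls e\,\bphi(\mu)\ln\big(e/\bphi(\mu)\big),\qquad\text{and}\qquad\bphi(\mu)\gr\frac cn\,e^{-j(\mu)}\gr\frac cn\,2^{-n}.
\end{equation}
\end{lemma}

\begin{proof}
Markov's inequality gives $\varphi_\mu\ls e^{-\Lambda_\mu^*}$. Conversely, let $y$ be an interior point of the support, let $\theta$ be a unit vector, and put $Z=\langle X-y,\theta\rangle$ with $X\sim\mu$. Set $m=-\ln P(Z\gr0)\in(0,\infty)$. The function $z\mapsto P(Z\gr z)$ is log-concave, so there is $s>0$ with $P(Z\gr z)\ls e^{-m-sz}$ for all $z$. Then $W=e^{sZ+m}$ satisfies $P(W\gr u)\ls1/u$, and therefore $\E W^{1-\eta}\ls1/\eta$ for $0<\eta<1$. With $\eta=1/(1+m)$ we get
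$$\Lambda_\mu^*(y)\gr-\ln\E e^{(1-\eta)sZ}\gr(1-\eta)m-\ln(1/\eta)\gr m-1-\ln(1+m).$$
Optimizing over $\theta$ gives $e^{-\Lambda_\mu^*}\ls e\,\varphi_\mu\ln(e/\varphi_\mu)$ almost everywhere. Since $s\mapsto s\ln(e/s)$ is concave, the first claim follows by integration. Finally, $j(\mu)\ls n\ln2$ and $s\ln(e/s)\ls2\sqrt s$ on $(0,1]$. Hence $\bphi(\mu)\gr c4^{-n}$, so $\ln(e/\bphi(\mu))\ls Cn$, and the second claim follows.
\end{proof}

\begin{proposition}\label{prop:tau}
\begin{enumerate}
\item[{\rm (i)}] If $\mu$ is log-concave on $\R^n$ and $n\gr n_0$, then $\tau(\mu)\gr cn$.
\item[{\rm (ii)}] If $\mu$ is uniform on an ellipsoid in $\R^n$, then $\bphi(\mu)\ls2^{-n-1}$ and $\tau(\mu)\gr n\ln2-\ln(Cn)$.
\item[{\rm (iii)}] If $\mu,\mu'$ are log-concave, then $\tau(\mu\otimes\mu')=\tau(\mu)+\tau(\mu')$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) It is proved in \cite{BGP-depth} that $\bphi(\mu)\ls\exp(-cn/L_\mu^2)$ for $n\gr n_0$, where $L_\mu$ is the isotropic constant, and $L_\mu\ls C$ by Klartag and Lehec \cite{KL}. Apply \eqref{eq:depth} and $\tau\gr j$.

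(ii) We may take the ellipsoid to be $B_2^n$. If $X,Y$ are independent and uniform, then $\bphi(\mu)\ls P(\langle X-Y,Y\rangle\gr0)$. As in Elekes' argument \cite{Elekes}, this event says that $Y$ lies in the ball with diameter $[0,X]$. Its probability is $\E(|X|/2)^n=2^{-n-1}$. Apply \eqref{eq:depth} again.

(iii) Products of martingale pairs give one inequality. Conversely, if $((X,X'),(Y,Y'))$ is a martingale pair, then so are $(X,Y)$ and $(X',Y')$, and relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals.
\end{proof}

We shall use the following known results.

\smallskip
\noindent{\bf (A) The $\epsilon$-net theorem} \cite{HW,BEHW}. Let $\mathcal F$ be a class of Borel sets of VC-dimension at most $d$, satisfying the usual measurability condition. With probability at least $1-N^{-2}$, a sample of $N\gr2$ independent points from a probability measure meets every member of $\mathcal F$ of measure at least $Cd\ln N/N$. Closed half-spaces in $\R^n$ have VC-dimension $n+1$. By a theorem of Kupavskii \cite{Kupavskii}, the class of convex hulls of at most $M$ points in $\R^n$, $M\gr3$, has VC-dimension at most $Cn^2M\ln M$.

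\smallskip
\noindent{\bf (B) Concentration.} Let $\sigma(\mu)^2$ be the Poincar\'e constant of $\mu$. By the Gromov--Milman theorem (see \cite{BGVV}), $\mu(|F-\E_\mu F|\gr r)\ls Ce^{-cr/\sigma(\mu)}$ for every $1$-Lipschitz $F$. Taking $F=\dist(\cdot,A)$ we see that if $A$ is compact, $0<\epsilon\ls\frac12$ and $\mu(A)\gr\epsilon$, then
\begin{equation}\label{eq:conc}
\E_\mu\dist(\cdot,A)\ls t\quad\text{and}\quad\mu(A+tB_2^n)\gr1-\epsilon,\qquad\text{where }t=C\sigma(\mu)\ln(1/\epsilon).
\end{equation}
A measure is isotropic if it is centered with identity covariance. Klartag \cite{Klartag} proved that $\sigma(\mu)\ls C\sqrt{\ln n}$ for isotropic log-concave $\mu$, $n\gr2$. For a log-concave $\mu$ on $\R$ we have $\sigma(\mu^{\otimes n})=\sigma(\mu)<\infty$.

\smallskip
\noindent{\bf (C) The mean norm of an isotropic body.} Let $G$ be a standard Gaussian vector and let $\|\cdot\|_K$ be the gauge of $K$. Bizeul and Klartag \cite{BK} proved that if the uniform measure on a convex body $K\subset\R^n$, $n\gr2$, is isotropic, then
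$$\ell(K):=\E\|G\|_K\ls C(\ln n)^C.$$
(Equivalently, $M(K)\ls C(\ln n)^C/\sqrt n$; no symmetry is assumed.) We also need the dual Sudakov inequality (see \cite{BGVV}): if $T$ is a symmetric convex body and $r>0$, then $rB_2^n$ can be covered by at most $\exp(Cr^2\ell(T)^2)$ translates of $T$.

\section{Proof of the main theorem}\label{section:main}

Throughout this section $\mu$ is a log-concave probability measure on $\R^n$ with density $e^{-V}$. For a compact convex set $A$ with $\mu(A)>0$ define
\begin{equation}\label{eq:J}
J(A)=\min\{D_\mu(X,Y):(X,Y)\text{ a martingale pair with values in }A\times A\}=j(\mu_A)+2\ln\frac1{\mu(A)}.
\end{equation}
The equality is Lemma~\ref{lem:pairs} applied to $\mu_A$. Note that $J(A)$ can only increase when $A$ is made smaller. The first two propositions show that $J$ governs the existence of empty convex sets. We begin with their construction.

\begin{proposition}\label{prop:hole}
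For every compact convex $A$ with $\mu(A)>0$ and every finite set $S$,
\begin{equation}\label{eq:cut}
\omega_\mu(S)\gr\mu(A)\Big(1-\sum_{y\in S}\varphi_{\mu_A}(y)\Big).
\end{equation}
Consequently, $\E(\omega_N)\gr\mu(A)-Ne^{-J(A)}$.
\end{proposition}

\begin{proof}
For each $y\in S$ remove from $A$ a closed half-space that contains $y$ and whose $\mu_A$-measure is arbitrarily close to $\varphi_{\mu_A}(y)$. What remains is convex and avoids $S$, which gives \eqref{eq:cut}. Since $\varphi_{\mu_A}$ vanishes outside $A$, we have $\E\varphi_{\mu_A}(\vec X_1)=\mu(A)\bphi(\mu_A)\ls\mu(A)e^{-j(\mu_A)}$. Now use \eqref{eq:J}.
\end{proof}

For the converse we find inside $A$ a polytope whose measure is large compared with its number of vertices. The use of $\epsilon$-nets to capture a depth region follows \cite{Naszodi,BFGHR}.

\begin{proposition}\label{prop:hit}
Let $N\gr2$. With probability at least $1-1/N$, the sample meets every compact convex set $A$ with $\mu(A)>0$ that satisfies
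\begin{equation}\label{eq:hit}
N\mu(A)e^{-j(\mu_A)}\gr Cn^7\ln N .
\end{equation}
In particular, it meets every such set with $Ne^{-J(A)}\gr Cn^7\ln N$.
\end{proposition}

\begin{proof}
Apply (A) for each $3\ls M\ls N$. With probability at least $1-1/N$, the following holds for all $M\gr3$: the sample meets every polytope $Q$ with at most $M$ vertices such that
\begin{equation}\label{eq:poly-hit}
\mu(Q)\gr C_1n^2M\ln M\,\frac{\ln N}N .
\end{equation}
(For $M>N$ the condition is void.) We show that every $A$ satisfying \eqref{eq:hit} contains such a polytope.

Write $\nu=\mu_A$ and $a=\bphi(\nu)$, so that $a\gr c2^{-n}/n$ by Lemma~\ref{lem:depth}. Since $a=\int_0^1\nu(\varphi_\nu\gr s)\,ds$, we have
$$\frac a2\ls\int_{a/2}^1s\,\nu(\varphi_\nu\gr s)\,\frac{ds}s .$$
As $\ln(2/a)\ls Cn$, there is $s\in[a/2,1]$ with $s\,\nu(\varphi_\nu\gr s)\gr ca/n$. Put $M=\lceil C_2n^2/s\rceil$. Then $\ln M\ls\ln C_2+Cn$. If $C_2$ is large enough, (A) applied to $\nu$ and half-spaces gives $M$ points of $A$ that meet every closed half-space of $\nu$-measure at least $s$. Let $Q\subseteq A$ be their convex hull. A point outside $Q$ lies in a closed half-space disjoint from $Q$, so its depth is less than $s$. Hence $Q\supseteq\{\varphi_\nu\gr s\}$, and
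$$\mu(Q)\gr\mu(A)\frac{ca}{ns}\gr\frac{c'M}{n^3}\,\mu(A)\,a\gr\frac{c''M}{n^4}\,\mu(A)e^{-j(\nu)},$$
by Lemma~\ref{lem:depth}. Since $\ln M\ls C'n$, \eqref{eq:hit} implies \eqref{eq:poly-hit}. The last assertion holds because $\mu(A)e^{-j(\mu_A)}=e^{-J(A)}/\mu(A)\gr e^{-J(A)}$.
\end{proof}

It remains to compare $J$ with $\tau(\mu)$. One direction comes from duality.

\begin{lemma}\label{lem:minimax}
There is a compact convex set $A$ with $\mu(A)\gr\frac13$ and $J(A)\gr\tau(\mu)-1$.
\end{lemma}

\begin{proof}
Suppose not, and put $T=\tau(\mu)-1$. Fix a closed ball $B$ with $\mu(B)\gr0.97$. Let $\mathcal P$ be the set of laws of martingale pairs with values in $B\times B$ and $D_\mu\ls T$. The martingale condition says that $\E\langle g(Y),X-Y\rangle=0$ for all continuous $g$, and relative entropy is convex and lower semicontinuous. So $\mathcal P$ is convex and weakly compact.

Let $\Psi:\R^n\to\R$ be convex and Lipschitz. The function $F(s)=\mu(\Psi\ls s)$ is log-concave, and under $\mu$ the random variable $F(\Psi)$ stochastically dominates the uniform distribution on $[0,1]$. By Jensen's inequality, $\ln F(\E_\mu\Psi)\gr\E_\mu\ln F(\Psi)\gr-1$. Thus $A=B\cap\{\Psi\ls\E_\mu\Psi\}$ has measure at least $1/e-0.03>1/3$, and by assumption $J(A)<T$. The pair that attains $J(A)$ has its law in $\mathcal P$ and satisfies $\E\Psi(X)\ls\E_\mu\Psi$.

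The expression $\E\Psi(X)-\E_\mu\Psi$ is affine and continuous in the law of $(X,Y)$, and linear in $\Psi$. By the minimax theorem there is a single pair $(X_0,Y)$ with law in $\mathcal P$ such that $\E\Psi(X_0)\ls\E_\mu\Psi$ for all convex Lipschitz $\Psi$. By Strassen's theorem \cite{Strassen} we can construct $X\sim\mu$, conditionally independent of $Y$ given $X_0$, with $\E(X\mid X_0)=X_0$. Then $(X,Y)$ is a martingale pair, and the data processing inequality gives
$$\tau(\mu)\ls D_\mu(X,Y)=I(X;Y)+D(Y\|\mu)\ls I(X_0;Y)+D(Y\|\mu)\ls D_\mu(X_0,Y)\ls T.$$
This is a contradiction.
\end{proof}

The main step is a stability property of $J$. It requires $V$ to be close to a Lipschitz function in the following sense. Suppose that we are given a convex $L$-Lipschitz function $V_0:\R^n\to\R$, a closed convex set $K$ and numbers $b,z\gr0$ such that
\begin{equation}\label{eq:approx}
V_0\ls V\ \text{ on }\R^n,\qquad V\ls V_0+b\ \text{ on }K,\qquad\int_{\R^n}e^{-V_0}\ls e^z .
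\end{equation}
The idea that adding noise makes entropy continuous in the Wasserstein distance is familiar in information theory; see \cite{PW}. Here the noise must preserve the martingale property and keep the pair inside the given set.

\begin{lemma}\label{lem:stability}
Assume \eqref{eq:approx}. Let $A\subseteq K$ be compact and convex with $\mu(A)\gr\epsilon>0$, and let $(X,Y)$ be a martingale pair with $\E\dist(X,A)\ls t$. Then, for every $\lambda\in(0,\frac12]$,
$$J(A)\ls D_\mu(X,Y)+8\lambda n+\frac{8Lt}\lambda+2z+2b+4\ln\frac1\epsilon .$$
\end{lemma}

\begin{proof}
We may assume that $D_\mu(X,Y)<\infty$. Let $X'$ be the point of $A$ nearest to $X$ and let $Y'=\E(X'\mid Y)$. Then $Y'\in A$, and $Y'-Y=\E(X'-X\mid Y)$, so
$$\E|Y'-Y|\ls\E|X'-X|\ls t .$$
Let $U_1,U_2$ have distribution $\mu_A$, independent of each other and of $(X,Y)$, and let $u=\E U_1\in A$. Define
$$\widetilde X=(1-\lambda)X'+\lambda\,\frac{U_1+U_2}2,\qquad\widetilde Y=(1-\lambda)Y'+\lambda\,\frac{u+U_2}2 .$$
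Both vectors lie in $A$, and $\E(\widetilde X\mid Y,U_2)=\widetilde Y$. So $(\widetilde X,\widetilde Y)$ is a martingale pair and $J(A)\ls D_\mu(\widetilde X,\widetilde Y)$. We estimate separately the entropy and the potential terms in \eqref{eq:D}.

\smallskip
\emph{The entropy term.} Consider the random vectors in $\R^{2n}$
$$\Xi=(1-\lambda)(X-Y,\,Y),\qquad\Xi'=(1-\lambda)(X'-Y',\,Y'),\qquad\Theta=\tfrac\lambda2(U_1,U_2).$$
Up to a constant vector, $(\widetilde X-\widetilde Y,\widetilde Y)$ equals $\Xi'+\Theta$. Since $\Xi'$ is a measurable function of $\Xi$, the map $(\Xi,\Theta)\mapsto(\Xi,\Xi'+\Theta)$ preserves entropy, and so does subtracting the first component from the second. By independence and subadditivity,
\begin{equation}\label{eq:sub}
h(\Xi)+h(\Theta)=h(\Xi'+\Theta-\Xi,\ \Xi'+\Theta)\ls h(\Theta+\Xi'-\Xi)+h(\widetilde X,\widetilde Y).
\end{equation}
Write $\Xi'-\Xi=\frac\lambda2(\Delta_1,\Delta_2)$. Then $\E|\Delta_1|\ls4t/\lambda$ and $\E|\Delta_2|\ls2t/\lambda$. By \eqref{eq:approx}, every integrable random vector $Z$ in $\R^n$ with a density satisfies $h(Z)\ls\E V_0(Z)+z$. Also $h(U_i)=\E V(U_i)+\ln\mu(A)$. Therefore
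$$h(U_i+\Delta_i)\ls\E V(U_i)+L\,\E|\Delta_i|+z\ls h(U_i)+L\,\E|\Delta_i|+z+\ln\frac1\epsilon .$$
Summing over $i=1,2$ and rescaling, we obtain
$$h(\Theta+\Xi'-\Xi)\ls h(\Theta)+\frac{6Lt}\lambda+2z+2\ln\frac1\epsilon .$$
Moreover $h(\Xi)=h(X,Y)+2n\ln(1-\lambda)\gr h(X,Y)-4\lambda n$. Now \eqref{eq:sub} gives
\begin{equation}\label{eq:entropy-term}
h(\widetilde X,\widetilde Y)\gr h(X,Y)-4\lambda n-\frac{6Lt}\lambda-2z-2\ln\frac1\epsilon .
\end{equation}

\emph{The potential terms.} By \eqref{eq:potential}, $\E V(U_1)\ls\min V+2n+2\ln(1/\epsilon)$. Since $\widetilde X\in K$ and $V_0$ is convex and $L$-Lipschitz,
\begin{align*}
\E V(\widetilde X)&\ls b+(1-\lambda)\E V_0(X')+\lambda\,\E V_0(U_1)\ls b+(1-\lambda)\big(\E V(X)+Lt\big)+\lambda\,\E V(U_1)\\
&\ls\E V(X)+b+Lt+2\lambda n+\ln\frac1\epsilon .
\end{align*}
The same bound holds with $\widetilde Y,Y$ in place of $\widetilde X,X$, because $V_0(u)\ls\E V_0(U_1)$. Combining these two bounds with \eqref{eq:entropy-term} proves the lemma.
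\end{proof}

We can now prove a general threshold theorem, which contains Theorems~\ref{th:main} and~\ref{th:product}.

\begin{theorem}\label{th:threshold}
Let $\delta\in(0,\frac12]$ and $\lambda\in(0,\frac12]$. Assume \eqref{eq:approx} with $\mu(K)\gr1-\delta/4$, and put
$$R=\lambda n+\frac{L\sigma(\mu)}\lambda\ln\frac4\delta+z+b+\ln\frac{4n}\delta .$$
Then $\E(\omega_N)\gr1-\delta$ if $\ln N\ls\tau(\mu)-CR$, and $\E(\omega_N)\ls\delta$ if $\ln N\gr\tau(\mu)+CR$.
\end{theorem}

\begin{proof}
Let $\epsilon=\delta/4$ and let $t=C\sigma(\mu)\ln(1/\epsilon)$ be as in \eqref{eq:conc}. For these values the error term in Lemma~\ref{lem:stability} is at most $C_1R$.

Let $A_0$ be the intersection of $K$ with the set given by Lemma~\ref{lem:minimax}. Then $\mu(A_0)\gr\frac13-\frac18\gr\epsilon$ and $J(A_0)\gr\tau(\mu)-1$. By \eqref{eq:conc}, the set $A_1=A_0+tB_2^n$ has measure at least $1-\epsilon$. The pair that attains $J(A_1)$ satisfies $\dist(X,A_0)\ls t$, so Lemma~\ref{lem:stability} gives
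$$J(A_1)\gr J(A_0)-C_1R\gr\tau(\mu)-1-C_1R .$$
By Proposition~\ref{prop:hole}, $\E(\omega_N)\gr1-\epsilon-Ne^{-J(A_1)}$. Since $R\gr\ln(4/\delta)$, this is at least $1-\delta$ when $\ln N\ls\tau(\mu)-CR$ and $C$ is large enough.

Now let $A$ be any compact convex set with $\mu(A)\gr\delta/2$. Then $\mu(A\cap K)\gr\epsilon$. By \eqref{eq:conc}, every martingale pair with $X\sim\mu$ satisfies $\E\dist(X,A\cap K)\ls t$. Applying Lemma~\ref{lem:stability} and taking the infimum over these pairs, we get
$$J(A)\ls J(A\cap K)\ls\tau(\mu)+C_1R .$$
Suppose that $\ln N\gr T:=\tau(\mu)+CR$. Then $N/\ln N\gr e^T/T$, and $T\ls n+CR$. Since $R\gr\ln(4n/\delta)$, for large $C$ the condition in the last assertion of Proposition~\ref{prop:hit} holds for all these sets $A$. Hence $\omega_N\ls\delta/2$ with probability at least $1-1/N\gr1-\delta/2$, and $\E(\omega_N)\ls\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
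The bounds on $\tau(\mu)$ are in Lemma~\ref{lem:pairs} and Proposition~\ref{prop:tau}. By affine invariance we may assume that $\mu$ is isotropic. Let $K$ be its support and $\ell=\ell(K)$. For $L>0$ define
$$V_0(x)=\ln|K|+L\dist(x,K).$$
The first two conditions in \eqref{eq:approx} hold with $b=0$, and $\mu(K)=1$.

To find $z$, note that $\ell(K\cap-K)\ls2\ell$. By the dual Sudakov inequality, for any $r,\eta>0$ the ball $rB_2^n$ is covered by at most $\exp(Cr^2\ell^2/\eta^2)$ translates of $\eta K$. Hence $|K+rB_2^n|\ls\exp(Cr^2\ell^2/\eta^2)(1+\eta)^n|K|$. The choice $\eta=(r^2\ell^2/n)^{1/3}$ gives
$$|K+rB_2^n|\ls\exp\big(C(n\ell r)^{2/3}\big)\,|K| .$$
By Young's inequality, $C(n\ell s/L)^{2/3}\ls s/2+C'(n\ell/L)^2$ for all $s>0$. Therefore
$$\int_{\R^n}e^{-V_0}=\frac1{|K|}\int_0^\infty e^{-s}\,|K+(s/L)B_2^n|\,ds\ls2\exp\big(C'(n\ell/L)^2\big),$$
and we may take $z=\ln2+C'(n\ell/L)^2$.

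Apply Theorem~\ref{th:threshold} with $\delta=1/n$, $\lambda=n^{-1/5}$ and $L=n^{3/5}$. Then
$$R\ls Cn^{4/5}\big(1+\sigma(\mu)\ln n+\ell^2\big).$$
By (B) and (C), both $\sigma(\mu)$ and $\ell$ are bounded by a power of $\ln n$ for large $n$. This completes the proof.
\end{proof}

\section{Threshold for product measures}\label{section:product}

In this section $\mu$ is a log-concave probability measure on $\R$ with density $e^{-v}$. Then $\mu_n$ has density $e^{-V}$ with $V(x)=\sum_{i=1}^nv(x_i)$.

\begin{proof}[Proof of Theorem~\ref{th:product}]
For $k\gr1$ let $v_k(x)=\inf_y\{v(y)+k|x-y|\}$. This function is convex and $k$-Lipschitz, it grows at least linearly, and $v_k\uparrow v$ as $k\to\infty$. It agrees with $v$ on the closed interval where $v$ has a subgradient in $[-k,k]$, and it is affine on each side of that interval. So $v-v_k$ is non-negative, convex and lower semicontinuous. By dominated convergence,
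$$z_k:=\ln\int_\R e^{-v_k}\longrightarrow0\qquad\text{and}\qquad b_k:=\int(v-v_k)\,d\mu\longrightarrow0 .$$
Fix $\delta$ and $k$, and set
$$V_0(x)=\sum_{i=1}^nv_k(x_i),\qquad L=k\sqrt n,\qquad z=nz_k,\qquad b=\frac{4nb_k}\delta,\qquad K=\{V-V_0\ls b\}.$$
The set $K$ is closed and convex, \eqref{eq:approx} holds, and $\mu_n(K)\gr1-\delta/4$ by Markov's inequality. Since $\sigma(\mu_n)$ does not depend on $n$, the quantity $R$ of Theorem~\ref{th:threshold} satisfies
$$\lim_{n\to\infty}\frac Rn=\lambda+z_k+\frac{4b_k}\delta .$$
This is arbitrarily small if $\lambda$ is small and $k$ is large. By Proposition~\ref{prop:tau}, $\tau(\mu_n)=n\tau(\mu)$ and $\tau(\mu)>0$. Theorem~\ref{th:threshold} now shows that $\varrho_1(\mu_n,\delta)$ and $\varrho_2(\mu_n,\delta)$ both tend to $\tau(\mu)$.

Next let $\mu$ be the standard Gaussian measure. Consider a martingale pair with $X\sim\mu$ and $D_\mu(X,Y)<\infty$, and put $s=\E Y^2\in(0,1)$. Then $\E(X-Y)^2=1-s$. Since Gaussians maximize entropy for a given variance,
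$$h(X,Y)\ls h(X-Y)+h(Y)\ls\ln(2\pi e)+\tfrac12\ln\big(s(1-s)\big),$$
with equality when $Y$ and $X-Y$ are independent centered Gaussians. Also $\E v(X)+\E v(Y)=\ln(2\pi)+(1+s)/2$. By \eqref{eq:D},
$$\tau(\mu)=\min_{0<s<1}\tfrac12\big(s-1-\ln s-\ln(1-s)\big).$$
The minimum is attained when $s^2-3s+1=0$, that is, at $s=\phi^{-2}$ and $1-s=\phi^{-1}$. Its value is $\frac32\ln\phi-\frac1{2\phi}$.
\end{proof}

For the standard Gaussian measure on $\R$ we have $\Lambda_\mu^*(y)=y^2/2$. So the three constants $j(\mu)=\frac12\ln2$, $\tau(\mu)$ and $\E_\mu(\Lambda_\mu^*)=\frac12$ are distinct, as stated in the introduction.

\section{General log-concave measures and arbitrary point sets}\label{section:general}

\begin{proof}[Proof of Theorem~\ref{th:general}]
(i) By Lemma~\ref{lem:pairs}, $j(\mu_A)\ls n\ln2$ for every compact convex $A$ of positive measure. So \eqref{eq:hit} holds whenever $\mu(A)\gr Cn^72^n\ln N/N$, and Proposition~\ref{prop:hit} applies.

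(ii) Let $K$ be the body and $\mathcal E\subseteq K$ its John ellipsoid, which we may assume to be centered at the origin. Then $|\mathcal E|\gr n^{-n}|K|$. Choose $s>0$ so that $|s\mathcal E|=2^{n-2}|K|/N$. The assumption on $N$ gives $s\ls1/n$, so $(1-s)^n\gr\frac14$. Let $Z$ be uniformly distributed in $(1-s)K$ and put $A=Z+s\mathcal E\subseteq K$. Let $\nu$ be the uniform probability measure on $s\mathcal E$. For each $y\in S$, Proposition~\ref{prop:tau}\,(ii) gives
$$\E\,\varphi_{\mu_A}(y)=\E\,\varphi_\nu(y-Z)\ls\frac{|s\mathcal E|\,\bphi(\nu)}{(1-s)^n|K|}\ls4\cdot\frac{2^{n-2}}N\cdot2^{-n-1}=\frac1{2N}.$$
So $\sum_{y\in S}\varphi_{\mu_A}(y)\ls\frac12$ for some value of $Z$, and \eqref{eq:cut} yields $\omega_\mu(S)\gr\frac12\mu(A)=2^{n-3}/N$.
\end{proof}

In the last example a condition on one coordinate keeps a convex set away from the region where the density is exponentially larger than its typical value. This cannot happen for a uniform measure.

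\begin{proof}[Proof of Theorem~\ref{th:example}]
Write $x=(x_1,\bar x)\in\R\times\R^{n-1}$. Let $K=[-1,1]\times\sqrt nB_2^{n-1}$, with norm $\|x\|=\max\{|x_1|,|\bar x|/\sqrt n\}$. Let $\mu$ have density $e^{-V}$, where $V(x)=n\|x\|+\ln Z_n$. By Stirling's formula,
$$\ln Z_n=\ln\big(n!\,n^{-n}|K|\big)=\tfrac n2\ln(2\pi e)-n+O(\ln n).$$
A vector $X\sim\mu$ can be written as $\rho U$, where $U$ is uniform on $K$ and $n\rho$ is an independent Gamma variable with parameter $n+1$. Hence, as $n\to\infty$, the coordinate $X_1$ converges in distribution to the uniform law on $[-1,1]$, and both $\|X\|$ and $|\bar X|/\sqrt n$ tend to $1$ in $L^2$. If $X'$ is an independent copy of $X$, then $\E\langle\bar X,\bar X'\rangle^2=O(n)$, so $|\bar X+\bar X'|/(2\sqrt n)\to1/\sqrt2$ in $L^1$.

\smallskip
\emph{The lower bound.} Let $A=\{x\in1.01K:x_1\gr0.95\}$, so that $\mu(A)\to\frac1{40}$. Consider a martingale pair in $A\times A$. The first coordinates are bounded, and $\E|\bar Y|^2+\E|\bar X-\bar Y|^2=\E|\bar X|^2\ls1.01^2n$. By subadditivity and the Gaussian entropy bound,
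$$h(X,Y)=h(X-Y,Y)\ls n\ln(1.01^2\pi e)+O(1).$$
Since $\|x\|\gr0.95$ on $A$, we also have $\E V(X)+\E V(Y)\gr n\ln(2\pi e)-0.1n-O(\ln n)$. Therefore
$$J(A)\gr(\ln2-0.1-2\ln1.01)\,n-O(\ln n)\gr0.572n$$
for large $n$. By Proposition~\ref{prop:hole}, $\E(\omega_N)\gr\frac1{50}$ when $\ln N\ls0.57n$ and $n$ is large.

\smallskip
\emph{The upper bound.} Let $A$ be any compact convex set with $\mu(A)\gr0.6$ and put $A'=A\cap\{|x_1|\ls\frac12\}$. Then $\mu(A')\gr0.09$ for large $n$. Let $(X,Y)$ be the midpoint pair of $\mu_{A'}$. The density of $\mu_{A'}\otimes\mu_{A'}$ with respect to $\mu\otimes\mu$ is at most $0.09^{-2}$, and $|Y_1|\ls\frac12<1/\sqrt2$. So the limits above give $\E\|X\|=1+o(1)$ and $\E\|Y\|=1/\sqrt2+o(1)$, uniformly in $A$. By \eqref{eq:midpoint} applied to $\mu_{A'}$,
$$J(A)\ls J(A')\ls\Big(\ln2+\frac1{\sqrt2}-1+o(1)\Big)n\ls0.405n$$
for large $n$. By Proposition~\ref{prop:hit}, if $\ln N\gr0.41n$ and $n$ is large, then $\omega_N\ls0.6$ with probability at least $1-1/N$. Hence $\E(\omega_N)\ls\frac23$.
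\end{proof}

\footnotesize
\medskip
\noindent{\bf Keywords:} threshold, convex holes, $\epsilon$-nets, half-space depth, Cram\'er transform, martingale couplings.

\smallskip
\noindent{\bf 2020 MSC:} Primary 60D05; Secondary 52A22, 52A23, 60E15, 94A17.

\end{document}
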